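\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\def\ep{\varepsilon}
\def\a{\alpha}
\def\s{\sigma}
\def\g{\gamma}
\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\ls{\lesssim}

\title{The viability criterion for jump diffusion processes on submanifolds of low regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how smooth a closed $k$-dimensional submanifold of $R^m$ must be for the usual
tangency conditions to characterize viability. The equations are time-homogeneous, with
Lipschitz coefficients, a $C^1$ diffusion coefficient and possibly infinite jump intensity.
The jump integral in the conditions is assumed to converge absolutely. For curves, class
$C^1$ is enough. For every $k\geq2$ we construct a viable sphere of class $C^{1,\a}$, with
$\a>0$ depending on $k$, which contains a set of positive area where all the jumps are
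tangent and the drift is not. As $k\to\infty$, the critical H\"older exponent $\a_k$ satisfies
$(1-o(1))\frac{\log k}{k}\leq1-\a_k\leq(2+o(1))\frac{\log k}{k}$.\\
\par \textit{Keywords: Viability property; Jumps of infinite variation; H\"older submanifold.}
\end{abstract}

\section*{\large\bf 1. Introduction}

X. Zhu [8] characterized the viability of a smooth closed submanifold for a jump diffusion
with finite jump intensity. The diffusion fields must be tangent, the jumps must land on the
manifold, and the compensated Stratonovich drift must be tangent. D. Filipovi\'c, S. Tappe and
J. Teichmann [5] obtained such a criterion for $C^3$ submanifolds and jumps of infinite
variation. E. Abi Jaber [1] treated arbitrary closed sets. His theorem is stated for all first
order normals, while its proof works with proximal normals, along which the set is touched by a
ball. The recent results of [2] for continuous equations are stated with proximal normals.

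On a $C^{1,1}$ manifold every normal is proximal, but on rougher manifolds this fails.
One may then try the It\^o formula of M. Errami, F. Russo and P. Vallois [4], or the generator
formula of F. K\"uhn and R. Schilling [6]. These apply to $C^{1,\a}$ functions when the small
jumps are $(1+\a)$-summable. If the jumps are only square summable, they again require $\a=1$.

We show that the criterion of [8] extends below $C^{1,1}$, and that how far it extends depends on
the dimension $k$ of the manifold. Under the assumptions (A1)--(A3) below, it is valid on
$C^{1,\a}$ manifolds if $\a\geq1-1/k$ or $\a^k>3(1-\a)$. For $k\geq2$ it can fail if
$$
\a<\beta_k:=\max_{q>1}\frac{q^{k-1}-2}{2q^k-q^{k-1}-1}.
$$
So curves behave differently from surfaces. For large $k$, the two results determine the
admissible loss of regularity up to a factor $2+o(1)$. We do not find the exact exponent for
$k\geq2$.
\vspace{5mm}

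Let $W$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson random measure on
$(0,\infty)\times E$, where $E$ is a Borel subset of a Euclidean space. Its compensator is
$dt\,n(de)$, with $n$ only $\s$-finite, and $\tilde N$ is the compensated measure. We study the
time-homogeneous equation in $R^m$
$$
X^x_t=x+\int_0^tb(X^x_s)ds+\sum_{a=1}^d\int_0^t\s_a(X^x_s)dW^a_s
+\int_0^t\int_E\g(X^x_{s-},e)\tilde N(dsde).\eqno(1.1)
$$

{\bf Definition 1.1.} Equation (1.1) has the stochastic viability property (SVP) in a closed set
$K$ if, for each $x\in K$, almost surely $X^x_t\in K$ for all $t\geq0$.

Throughout, $K$ is a $C^1$ submanifold of $R^m$ without boundary, closed as a subset, of
dimension $k\geq1$. We write $d_K$ for the distance to $K$. The class $C^{1,\a}$, $0\leq\a\leq1$,
is understood locally, and $C^{1,0}=C^1$. We use the following assumptions.

(A1) $b$ and the $\s_a$ are Lipschitz, and the $\s_a$ are of class $C^1$.

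(A2) $\g$ is measurable, and for some $\rho\geq0$ with $\int_E\rho^2dn<\infty$,
$$
|\g(x,e)-\g(y,e)|\leq\rho(e)|x-y|,\qquad|\g(x,e)|\leq\rho(e)(1+|x|).
$$

(A3) $\int_E|\la\g(x,e),\nu\ra|n(de)<\infty$ for all $x\in K$ and all normals $\nu$ at $x$.

Assumption (A3) says only that the quantity
$$
\Delta(x,\nu):=\Big\la b(x)-\frac12\sum_{a=1}^dD\s_a(x)\s_a(x),\nu\Big\ra
-\int_E\la\g(x,e),\nu\ra n(de)
$$
is defined. The criterion of [8] requires, for all $x\in K$ and all normals $\nu$ at $x$,
$$
\la\s_a(x),\nu\ra=0\quad(a=1,\dots,d),\qquad x+\g(x,e)\in K\quad n(de)\mbox{-a.e.},\eqno(1.2)
$$
$$
\Delta(x,\nu)=0.\eqno(1.3)
$$

The next lemma shows that only the necessity of (1.3) is in question. Its part (i) is standard,
and part (ii) adapts the squared distance method of [3] and [8].

{\bf Lemma 1.2.} Assume (A1) and (A2).\\
{\rm(i)} The SVP in $K$ implies (1.2).\\
{\rm(ii)} Under (A3), conditions (1.2) and (1.3) imply the SVP in $K$.

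{\bf Proof: }(i) We have $\int_0^t\int_Ed_K(X^x_{s-}+\g(X^x_{s-},e))N(dsde)=0$. Take expectations,
divide by $t$ and let $t\to0$. Fatou's lemma gives the condition on $\g$. Next, the jump
integral in (1.1) is $o(\sqrt t)$ in probability. Indeed, the marks with $\rho\leq\ep$ contribute
a variance $O(t\int_{\rho\leq\ep}\rho^2dn)$, and the other marks have finite intensity. Hence
$(X^x_t-x)/\sqrt t$ converges in law to $\sum_a\s_a(x)W^a_1$, which must therefore be tangent
to $K$.

(ii) Let $v=d_K^2$, and let $v_\ep$ be its convolution with a smooth probability density supported
in the ball of radius $\ep$. Fix $x\in R^m$. For almost every $\bar x$ we have $Dv(\bar x)=2\nu$,
where $y$ is the point of $K$ nearest to $\bar x$ and $\nu=\bar x-y$ is normal at $y$. Since
$y+\g(y,e)\in K$,
$$
v(\bar x+\g(x,e))-v(\bar x)-2\la\nu,\g(x,e)\ra\leq|\g(x,e)-\g(y,e)|^2-2\la\nu,\g(y,e)\ra.
$$
The integral curve $y+s\s_a(y)+\frac{s^2}2D\s_a(y)\s_a(y)+o(s^2)$ of $\s_a$ lies in $K$, so
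\begin{align*}
&\limsup_{s\to0}\frac{v(\bar x+s\s_a(x))+v(\bar x-s\s_a(x))-2v(\bar x)}{2s^2}\\
&\qquad\leq|\s_a(x)-\s_a(y)|^2-\la\nu,D\s_a(y)\s_a(y)\ra.
\end{align*}
Integrate the first inequality in $e$, sum the second in $a$, and add $2\la\nu,b(x)\ra$. When
$|\bar x-x|\leq\ep$, the total is at most $2\Delta(y,\nu)+C(v(x)+\ep^2)$, and $\Delta(y,\nu)=0$.
Now average over $\bar x$. The bound $v(\bar x+z)\leq v(\bar x)+2\la\nu,z\ra+|z|^2$ allows the
use of Fatou's lemma and Tonelli's theorem. We obtain $\mathcal Lv_\ep\leq C(v+\ep^2)$ for the
generator $\mathcal L$ of (1.1). Apply It\^o's formula, localize, and let $\ep\to0$. For $x\in K$
this gives $\E v(X^x_t)\leq C\int_0^t\E v(X^x_s)ds$, so $\E v(X^x_t)=0$.\hfill$\Box$

Let $\a_k$ be the infimum of those $\a\in[0,1]$ for which, under (A1)--(A3), the SVP implies (1.3)
on every $k$-dimensional $K$ of class $C^{1,\a}$, in every $R^m$. Section 2 bounds $\a_k$ from
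above. Section 3 bounds it from below by an example on a sphere.

\section*{\large\bf 2. Viability in submanifolds of class $C^{1,\a}$}

In this section we assume (A1), (A2) and the SVP. By continuity in $x$, the null set in (1.2) can
be chosen independent of $x$, and we discard it. Fix a point of $K$, taken as the origin, and a
unit normal $\nu$ there with $\int_E|\la\g(0,e),\nu\ra|n(de)<\infty$. Write $\g_e=\g(0,e)$,
$\rho_e=\rho(e)$ and $\Delta=\Delta(0,\nu)$. After enlarging $\rho$ and discarding the marks
with $\rho_e=0$, we have
$$
|\g_e|\leq\rho_e,\qquad|\la\g_e,\nu\ra|\leq\rho_e^2,\qquad\rho_e>0.\eqno(2.1)
$$
The constants in $\ls$ do not depend on $x$, $e$ or the small parameters $r,s,t\in(0,1]$.

Let $T$ be the tangent space at $0$, and write $x=x'+x''$ with $x'\in T$, $x''\in T^\perp$. Near $0$,
$K$ is a graph $x''=g(x')$. Multiplying $\la\nu,x''-g(x')\ra$ by a cutoff equal to $1$ near $0$, we
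get $\Phi\in C^1_c(R^m)$ with $\Phi=0$ on $K$ and $D\Phi(0)=\nu$. Let $\omega$ be a concave
increasing modulus of continuity of $D\Phi$ with $\omega(r)\geq r$ on $[0,1]$. If $K$ is of class
$C^{1,\a}$ with $\a>0$, we take $\omega(r)=Cr^\a$.

Freezing the coefficients at $0$ gives the L\'evy process
$$
L_t=b(0)t+\sum_a\s_a(0)W^a_t+\int_0^t\int_E\g_e\tilde N(dsde).
$$
Let $Q_t$ be its semigroup and $A$ its generator, and put $\delta_eF(x)=F(x+\g_e)-F(x)$.

{\bf Lemma 2.1.} For all $x\in R^m$,
$$
|\delta_e\Phi(x)|\ls\rho_e|x|,\eqno(2.2)
$$
$$
|Q_t\Phi(x)-\Phi(x)|\ls\sqrt t\,(\sqrt t+|x|)\,\omega(\sqrt t+|x|).\eqno(2.3)
$$

{\bf Proof: }Fix a small $\ep_0>0$. For $|x|>\ep_0$ both bounds hold because $\Phi$ is Lipschitz and
$\E|L_t|^2\ls t$. For $|x|\leq\ep_0$, let $y=x'+g(x')\in K$, so that $|y|\ls|x|$. Near $0$, the
function $\Phi(x)-\la\nu,x\ra$ depends only on $x'$. Hence, for all $z$,
$$
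|\Phi(x+z)-\Phi(x)-\Phi(y+z)|\ls|x|\,{\bf1}_{\{|z|>\ep_0\}}.
$$
Take $z=\g_e$. Since $\Phi(y+\g(y,e))=0$, we have $|\Phi(y+\g_e)|\ls\rho_e|y|$, and (2.2) follows.

Now take $z=L_t$. The right side has mean $\ls t|x|$, so it remains to bound $\E\Phi(y+L_t)$.
Put $u=\sqrt t+|x|$ and $U=X^y_t-y-L_t$. We have $\E|X^y_s|^2\ls u^2$ for $s\leq t$. Therefore
$\E|U|^2\ls tu^2$ and $|\E U|\ls tu$. Since $\Phi(X^y_t)=0$,
$$
|\Phi(y+L_t)+\la\nu,U\ra|\leq\omega(|X^y_t|+|y+L_t|)\,|U|.
$$
Concavity gives $\omega(v)\leq(1+v/u)\omega(u)$ for all $v\geq0$. By the Cauchy--Schwarz
inequality, $|\E\Phi(y+L_t)|\ls tu+\sqrt t\,u\,\omega(u)$. This proves (2.3), as
$\sqrt t\leq\omega(u)$.\hfill$\Box$

Fix a real even Schwartz function $\kappa$ with $\int\kappa=1$ whose Fourier transform is supported
in the unit ball. Put $\kappa_r=r^{-m}\kappa(\cdot/r)$ and $\Phi_r=\Phi*\kappa_r$, and define
$$
G_r=(D\Phi_r(0))'\in T,\qquad b_r=b(0)-\int_{\rho>r}\g_e\,n(de).
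$$
Thus $G_r$ measures the tilt of $K$ at scale $r$, and $b_r$ is the drift at that scale. The
$T^\perp$-component of $D\Phi$ equals $\nu$ near $0$, and $\kappa$ decays rapidly. Hence
$$
D\Phi_r(0)=\nu+G_r+O(r^2),\qquad|G_r|\ls\omega(r),\qquad|b_r|\ls1/r.\eqno(2.4)
$$

{\bf Lemma 2.2.} If $\rho_e\leq r$, then
$$
|\la G_r,\g_e\ra|\ls|\delta_e\Phi_r(0)|+\rho_e^2+r^2\rho_e\ls r\rho_e.\eqno(2.5)
$$
Moreover,
$$
\lim_{r\to0}\la G_r,b_r\ra=-\Delta.\eqno(2.6)
$$

{\bf Proof: }By (2.2), $|\delta_e\Phi_r(0)|\ls r\rho_e$ for every $e$. The function
$\mu(u)=iu/(\exp(iu)-1)-1$ is smooth on $(-2\pi,2\pi)$ and vanishes at $0$. For $\rho_e\leq r$,
define $\zeta$ by $\hat\zeta(\xi)=\mu(\la\xi,\g_e\ra/r)\hat\kappa(\xi)$. Each Schwartz seminorm of
$\zeta$ is $\ls\rho_e/r$. Comparing Fourier transforms,
$$
\la D\Phi_r,\g_e\ra-\delta_e\Phi_r=(\delta_e\Phi)*r^{-m}\zeta(\cdot/r).
$$
So (2.2) gives
$$
|\la D\Phi_r(0),\g_e\ra-\delta_e\Phi_r(0)|\ls\rho_e^2\qquad(\rho_e\leq r).\eqno(2.7)
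$$
Together with (2.1) and (2.4), this proves (2.5).

We next show that $A\Phi_r(0)\to0$. Put $\|F\|=\sup_x|F(x)|(1+|x|/r)^{-2}$. Let $F$ be bounded, with
spectrum in the ball of radius $1/r$. Then $F$ equals its convolution with a fixed Schwartz function
rescaled by $r$. This yields the Bernstein inequalities $\|D^jF\|\ls r^{-j}\|F\|$, $j=1,2$. Also
$\|F(\cdot+z)\|\leq(1+|z|/r)^2\|F\|$. Treating $|z|\leq r$ and $|z|>r$ separately, we get
$$
\|F(\cdot+z)-F-\la DF,z\ra\|\ls r^{-2}|z|^2\|F\|.
$$
Hence $\|AF\|\leq C_0r^{-2}\|F\|$ for some $C_0\geq1$. Take $t=r^2/C_0$. By Fourier inversion,
$Q_t\Phi_r=\sum_{j\geq0}t^jA^j\Phi_r/j!$. The terms with $j\geq2$ have total norm at most
$\frac34\|tA\Phi_r\|$. Using (2.3), we conclude that
$$
\|A\Phi_r\|\leq4t^{-1}\|(Q_t\Phi-\Phi)*\kappa_r\|\ls\omega(r).
$$

On the other hand,
\begin{align*}
A\Phi_r(0)={}&\la D\Phi_r(0),b_r\ra+\frac12\sum_a\la D^2\Phi_r(0)\s_a(0),\s_a(0)\ra\\
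&+\int_{\rho>r}\delta_e\Phi_r(0)\,n(de)
+\int_{\rho\leq r}[\delta_e\Phi_r(0)-\la D\Phi_r(0),\g_e\ra]\,n(de).
\end{align*}
The two integrals are $\ls\int_E\min(r\rho,\rho^2)dn$, which tends to $0$. For small $x$ and
$y=x'+g(x')$, we have $D\Phi(x)=D\Phi(y)$, and $\la D\Phi(y),\s_a(y)\ra=0$ by (1.2). So the bounded
function $\la D\Phi,\s_a(0)\ra$ satisfies
$$
\la D\Phi(x),\s_a(0)\ra=-\la\nu,D\s_a(0)x'\ra+o(|x|).
$$
Convolve with $\kappa_r$ and differentiate at $0$ along $\s_a(0)\in T$. This gives
$$
\la D^2\Phi_r(0)\s_a(0),\s_a(0)\ra\to-\la\nu,D\s_a(0)\s_a(0)\ra.
$$
With (2.4) we obtain $A\Phi_r(0)=\Delta+\la G_r,b_r\ra+o(1)$, which proves (2.6).\hfill$\Box$

The bound (2.5) treats each jump separately. When $\a$ is close to $1$, the smoothing effect of
the jumps improves it on average.

{\bf Lemma 2.3.} Let $K$ be of class $C^{1,\a}$, $\a>0$. For $0<s<r\leq1/2$,
$$
\int_{s<\rho\leq r}|\la G_r,\g_e\ra|\,n(de)\ls\int_{\rho\leq r}\rho^2dn
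+\frac{r^{\a+1/3}}{s}\log\frac1s.
$$

{\bf Proof: }Let $E_0=\{s<\rho\leq r\}$, so that $n(E_0)\ls s^{-2}$. For a bounded continuous $H$,
let $[H]$ be the norm of $e\mapsto\delta_eH(0)$ in $L^2(E_0,n)$. Put $F=\Phi_r-\Phi$. Then $F$ is
Lipschitz uniformly in $r$, and $|F|\ls r^{1+\a}$ because $\kappa$ is even. Also
$\delta_eF(0)=\delta_e\Phi_r(0)$. By (2.5) and the Cauchy--Schwarz inequality, it is enough to prove
$[F]\ls r^{\a+1/3}\log(1/s)$.

Write $L_t=Y_t+Z_t$, where $Y_t=\int_0^t\int_{E_0}\g_e\,d\tilde N$ is independent of $Z_t$. We have
$\E|Y_t|^4\ls t^2+tr^2$ and $\E|Z_t|^2\ls t$. For $\phi\in L^2(E_0,n)$ and $z\in R^m$, the Mecke
formula [7, Theorem 4.1] gives
$$
t\int_{E_0}\phi(e)\,\E[\delta_eH(z+Y_t)]\,n(de)
=\E\Big[H(z+Y_t)\int_0^t\int_{E_0}\phi\,d\tilde N\Big].
$$
By duality and Minkowski's inequality,
$$
[Q_tH]\leq t^{-1/2}\,\E\big(\E[H(L_t)^2\,|\,Z_t]^{1/2}\big).
$$
Apply this to $H=F$ and to $H=F-Q_tF$. In the second case,
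$|H(x)|\ls\sqrt t\,(\sqrt t+r+|x|)^{1+\a}$ by (2.3). We get
$$
[Q_tF]\ls r^{1+\a}t^{-1/2},\qquad[Q_tF-Q_{2t}F]\ls(\sqrt t+r)^{1+\a}.
$$
Finally $[F-Q_tF]\ls\sqrt t/s$, since $|F-Q_tF|\ls\sqrt t$. Telescope over the times
$t=2^{-j}r^{4/3}$, $j\geq0$, stopping at the first one below $s^6$. The result is
$$
[F]\ls r^{\a+1/3}+r^{2(1+\a)/3}+r^{1+\a}\log\frac1s+s^2\ls r^{\a+1/3}\log\frac1s.\eqno\Box
$$

We can now prove the positive result.

{\bf Theorem 2.4.} Assume (A1) and (A2), and let $K$ be $k$-dimensional of class $C^{1,\a}$, where
$$
{\rm(a)}\quad\a\geq1-\frac1k\qquad\mbox{or}\qquad{\rm(b)}\quad\a^k>3(1-\a).
$$
If (1.1) has the SVP in $K$, then $\Delta(x,\nu)=0$ whenever the integral defining it converges
absolutely. In particular, under (A3), the SVP in $K$ is equivalent to (1.2) and (1.3).

{\bf Proof: }By Lemma 1.2, it suffices to show that $\Delta=0$ in the setting above.

(a) Consider the following subsets of the unit ball of $T$, which increase with $r$:
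$$
S_r=\{\g_e'/\rho_e:\rho_e\leq r\}\cup\{w\in T:|w|\leq r^{1/k}\}.
$$
By (2.4) and (2.5), $|\la G_r,w\ra|\ls r$ for $w\in S_r$. Let $V(r)$ be the supremum of
$|\det(w_1,\dots,w_k)|$ over $w_1,\dots,w_k\in S_r$. Then $r\leq V(r)\leq1$.

There is a sequence $r_j\to0$ such that
$$
V(s)/s\ls V(r_j)/r_j\qquad(r_j\leq s\leq1).
$$
Indeed, if $V(r)/r$ is bounded, any sequence will do. Otherwise choose $r_j\in[1/j,1]$ at which
$V(r)/r$ is at least half its supremum on that interval.

Let $r=r_j$, and choose $w_1,\dots,w_k\in S_r$ with $|\det(w_1,\dots,w_k)|\geq V(r)/2$. Suppose
$r<\rho_e\leq1$. By Cramer's rule, the coordinates of $\g_e'/\rho_e$ in this basis are bounded by
$2V(\rho_e)/V(r)\ls\rho_e/r$. Hence $|\la G_r,\g_e\ra|\ls\rho_e^2$. The same bound is trivial for
$\rho_e>1$. Since $G_r\to0$, dominated convergence gives $\la G_{r_j},b_{r_j}\ra\to0$. By (2.6),
$\Delta=0$.

(b) We may assume $\a<1$. Choose $q>1/\a$ with $3(1-\a)q^k<1$. Then choose an integer $p>k$ so
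large that
$$
c:=\frac13\sum_{i=1}^{p-k}q^i-(1-\a)\sum_{i=1}^pq^i>0.
$$
For small $r$, put $r_i=r^{q^i}$ for $0\leq i\leq p$, and
$$
M_{ij}=\la G_{r_i},b_{r_j}-b_{r_{j-1}}\ra,\qquad1\leq i,j\leq p.
$$
The matrix $M$ has rank at most $k$, because all the $G_{r_i}$ lie in $T$. By (2.4),
$|M_{ij}|\ls r_i^\a/r_j$.

Let $r\to0$. For $j<i$ we have $|\la G_{r_i},b_{r_j}\ra|\ls r_{i-1}^{q\a-1}\to0$. So $M_{ij}\to0$
for $j<i$, and $M_{ii}\to-\Delta$ by (2.6). For $j>i$ we apply Lemma 2.3 at the scales $r_j<r_i$.
Altogether there is a matrix $M'$ with
$$
M-M'\to-\Delta I,\qquad|M'_{ij}|\ls r_i^{\a+1/3}r_j^{-1}\log(1/r).
$$
Expand $\det(M-M')$ by linearity in the rows. The terms with more than $k$ rows from $M$ vanish.
Every other term has at least $p-k$ rows from $M'$, so it is
$$
\ls\log^p(1/r)\prod_{i=1}^pr_i^{\a-1}\prod_{i=1}^{p-k}r_i^{1/3}=r^c\log^p(1/r).
$$
This tends to $0$. Hence $\Delta^p=0$.\hfill$\Box$

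{\bf Remark 2.5.} For $k=1$, case (a) covers every $C^1$ curve. If $\int_E\rho^{1+\a}dn<\infty$,
then $|G_r||b_r|\to0$, and (2.6) gives $\Delta=0$ in every dimension. This is the range suggested
by [4] and [6]. Theorem 2.4 needs no such moment.

\section*{\large\bf 3. A counterexample: the sphere}

{\bf Theorem 3.1.} Let $k\geq2$ and $0\leq\a<\beta_k$. There are a compact hypersurface
$K\subset R^{k+1}$ of class $C^{1,\a}$, diffeomorphic to $S^k$, and coefficients $b$, $\g$, $\s=0$
satisfying (A1)--(A3), with the following properties.\\
{\rm(i)} Equation (1.1) has the SVP in $K$.\\
{\rm(ii)} At each point $x$ of a compact subset of $K$ of positive area, with $\nu$ a unit normal
at $x$,
$$
\la\g(x,e),\nu\ra=0\quad\mbox{for every }e\in E,\qquad\mbox{but}\qquad\la b(x),\nu\ra\neq0.
$$

Here is the idea. Part of $K$ is the graph of a lacunary sum of ripples, the $j$th having slope
about $s_j$. On a certain range of short times, the compensators of the jumps move the process
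across many periods of this ripple, at speed $1/s_j$. The process averages out the slope, while the
tangent plane retains it. The discrepancy is slope times speed, which equals $1$ at every scale.
The direction of motion changes from one scale to the next, and this is why two dimensions are
needed.

{\bf Proof: }(a) {\it The jumps.} Choose $q>1$ attaining the maximum in the definition of
$\beta_k$, and choose $\eta$ slightly smaller than $(q^{k-1}-2)/(2q^k-3)$. Then $0<\eta<1/2$ and
$$
\a<\frac{\eta}{1-\eta},\qquad c:=q^{k-1}(1-2q\eta)-(2-3\eta)>0.\eqno(3.1)
$$
Let $u_1,\dots,u_k$ be the standard basis of $R^k$, extended by $u_{j+k}=u_j$. Put
$$
s_j=2^{-\lceil\eta q^j\rceil},\quad p_j=2^{-\lceil(1-\eta)q^j\rceil},\quad
\lambda_j=\frac1{s_jp_j},\quad w_j=\frac{u_j}{s_j},\quad z_j=\frac{w_j-w_{j+1}}{\lambda_j}.
$$
Below, $C$ and the constants in $\ls$ do not depend on the indices or on $x$. For $i\geq k$ write
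$i^*=i-k+1$. By (3.1),
$$
\ep_i:=\lambda_i|z_i|^2s_{i^*}/p_{i^*}^2\ls2^{-cq^{i^*}}.\eqno(3.2)
$$
Since $\lambda_is_{i^*}\geq1$, we have $|z_i|^2\leq\ep_ip_{i^*}^2$. So we can fix $J\geq k$ with
$$
|z_i|\leq i^{-2}p_{i^*}\quad(i\geq J),\qquad6\sum_{l\geq J}l^{-2}<1.\eqno(3.3)
$$
From now on the indices $i,j,l$ are at least $J$. We shall use the relation
$$
\la z_i,u_l\ra\in p_l\mathbb Z\qquad\mbox{for }l>i^*.\eqno(3.4)
$$
For $l\geq i$ it holds because $z_i\in p_i\mathbb Z^k\subset p_l\mathbb Z^k$. For $i^*<l<i$ it holds
because $u_l$ is orthogonal to both $u_i$ and $u_{i+1}$.

(b) {\it The graph.} Choose smooth $1$-periodic functions $\varphi_l$ and $\psi_l$, with $C^3$ norms
$\ls l^6$ and $0\leq\psi_l\leq1$, such that on $[-\frac12,\frac12]$
$$
\begin{array}{ll}
\varphi_l(t)=t&\mbox{for }|t|\leq\frac12-l^{-2},\\[2pt]
\psi_l(t)=0&\mbox{for }|t|\geq\frac12-l^{-2},\\[2pt]
\psi_l(t)=1&\mbox{for }|t|\leq\frac12-2l^{-2}.
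\end{array}
$$
Let $\chi\in C^\infty_c(R^k;[0,1])$ equal $1$ on $[-2,2]^k$. With $\theta_l(x)=\la x,u_l\ra/p_l$,
define
$$
\chi_j=\chi\prod_{l<j}\psi_l(\theta_l),\qquad
f_j=(s_j-s_{j+k})\,p_j\,\chi_j\,\varphi_j(\theta_j),\qquad f=\sum_jf_j.
$$
Then $|Df_j|\ls j^Cs_j$ and $|D^2f_j|\ls j^Cs_j/p_j$. Hence
$\|f_j\|_{C^{1,\a}}\ls j^Cs_jp_j^{-\a}$, which is summable by (3.1). So $f\in C^{1,\a}_c(R^k)$.

(c) {\it Lipschitz bounds.} Write $\delta_iF=F(\cdot+z_i)-F$. Factor $f_j=g_{ij}h_{ij}$, where
$g_{ij}$ is the product of $\chi$ and of the factors $\psi_l(\theta_l)$, $\varphi_j(\theta_j)$ of
$f_j$ whose index is at most $i^*$. By (3.4), $\delta_ih_{ij}=0$. Thus
$\delta_if_j=h_{ij}\delta_ig_{ij}$. Put
$$
R_{ij}=h_{ij}\,(\delta_ig_{ij}-\la z_i,Dg_{ij}\ra).
$$
Let $\mu=\min(j,i^*)$. We have $|D^ag_{ij}|\ls j^Cp_\mu^{-a}$ for $a\leq3$, while
$|h_{ij}|\ls j^Cs_jp_j$ and $|Dh_{ij}|\ls j^Cs_j$. Since $p_j\leq p_\mu$, Taylor's formula gives
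$$
\|\delta_if_j\|_{C^1}\ls j^Cs_j|z_i|/p_\mu,\qquad\|R_{ij}\|_{C^1}\ls j^Cs_j|z_i|^2/p_\mu^2.
$$
Up to constants, $s_j/p_j$ increases with $j$, and $s_j$ decreases faster than exponentially.
Summing separately over $j\leq i^*$ and $j>i^*$, we obtain
$$
\lambda_i\Big(|z_i|+\sum_j\|\delta_if_j\|_{C^1}\Big)^2\ls i^C\ep_i,\qquad
\lambda_i\sum_j\|R_{ij}\|_{C^1}\ls i^C\ep_i.\eqno(3.5)
$$
By (3.2), both bounds are summable in $i$.

By the product rule, $Df_j=v_j+\sum_{l\leq j}a_{lj}u_l$. Here $v_j$ is the term in which $\chi$ is
differentiated, and $a_{lj}u_l$ is the term in which the factor of index $l$ is differentiated. Put
$a_{lj}=0$ for $l>j$. Then $\|v_j\|_{C^1}\ls j^Cs_j$, and
$$
\delta_if_j-\la z_i,Df_j\ra=R_{ij}-\sum_{l>i^*}a_{lj}\la z_i,u_l\ra.\eqno(3.6)
$$
Consider the L\'evy generator on $R^k$
$$
AF=\la w_J,DF\ra+\sum_i\lambda_i(\delta_iF-\la z_i,DF\ra).\eqno(3.7)
$$
For fixed $l$ we have $\sum_{i:\,i^*<l}\lambda_iz_i=w_J-w_{l+k-1}$. Also
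$\la w_{l+k-1},u_l\ra=0$, since $k\geq2$. So all the $a_{lj}$ cancel in $Af_j$, and
$$
Af_j=\la w_J,v_j\ra+\sum_i\lambda_iR_{ij}.\eqno(3.8)
$$
By (3.5), the series $B=\sum_jAf_j$ converges in $C^1$.

(d) {\it The equation and its viability.} Choose $\Lambda>\sup|f|$ such that $\chi$ is supported in
$\{|x|<\Lambda-1\}$. Let $\tau$ be a smooth function on $R$, with values in $[0,1]$, equal to $1$ on
$[-\Lambda,\Lambda]$ and supported in $(-\Lambda-1,\Lambda+1)$. Take $E=\{J,J+1,\dots\}$ and
$n(\{i\})=\lambda_i$. For $(x,y)\in R^k\times R$ define
$$
b(x,y)=\tau(y)\big(\tau(|x|)w_J,\,B(x)\big),\qquad
\g((x,y),i)=\tau(y)\big(\tau(|x|)z_i,\,\delta_if(x)\big).
$$
By (c), these coefficients satisfy (A1) and (A2).

Take a smooth convex sphere which meets the cylinder $\{|x|\leq\Lambda+2,\ |y|\leq\Lambda+2\}$
exactly in the flat disc $y=0$. Let $K$ be obtained by replacing this disc by the graph of $f$. The
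coefficients vanish on the rest of $K$, so we need only consider solutions which start on the graph.

For $|x|\leq\Lambda+2$, let $\xi$ solve
$$
d\xi_t=\tau(|\xi_{t-}|)\Big(w_Jdt+\sum_iz_i\tilde N(dt,\{i\})\Big),\qquad\xi_0=x.
$$
Since $|z_i|\leq1$, it remains in $\{|x|\leq\Lambda+2\}$. Where $\tau(|x|)\neq1$, each $f_j$
vanishes on the closed unit ball around $x$. So It\^o's formula gives
$$
f_j(\xi_t)=f_j(x)+\int_0^tAf_j(\xi_s)ds+\sum_i\int_0^t\delta_if_j(\xi_{s-})\tilde N(ds,\{i\}).
$$
By (3.5) and (3.8) we may sum over $j$, with convergence in $L^2$. Hence $(\xi_t,f(\xi_t))$ solves
(1.1). By uniqueness, (i) follows.

(e) {\it Verification of (A3).} Outside the graph over $\{|x|\leq\Lambda\}$, all the jumps are
tangent or zero. For $|x|\leq\Lambda$ we use the normal $\nu=(-Df(x),1)$. Put
$$
a_l=\sum_ja_{lj},\qquad c_i=s_i^{-1}(a_i+a_{i+k}+a_{i+2k}+\cdots).
$$
Sum (3.6) over $j$ and use $\lambda_iz_i=w_i-w_{i+1}$. This gives
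$$
\lambda_i\la\g((x,f(x)),i),\nu\ra=\lambda_i\sum_jR_{ij}(x)-c_i(x)+c_{i+1}(x).\eqno(3.9)
$$
We have $a_{ll}=(s_l-s_{l+k})\chi_l\varphi_l'(\theta_l)$ and $|a_{lj}|\ls j^Cs_j$. Therefore
$$
c_i=\chi_i\varphi_i'(\theta_i)+O(i^Cs_{i+1}/s_i),
$$
and the error is summable. Fix $x$. If $\psi_l(\theta_l(x))=0$ for some $l$, then $\chi_i(x)=0$ for
all $i>l$. Otherwise $\varphi_i'(\theta_i(x))=1$ for all $i$, and $\chi_i(x)$ is bounded and
monotone in $i$. In both cases $\sum_i|c_i(x)-c_{i+1}(x)|<\infty$. By (3.5) and (3.9), (A3) holds.

(f) {\it Failure of tangency.} Let
$$
Z=\{x\in[0,1]^k:\ {\rm dist}(\theta_l(x),\mathbb Z)\leq\tfrac12-3l^{-2}\mbox{ for all }l\geq J\}.
$$
This set is compact, and its measure is at least $1-6\sum_{l\geq J}l^{-2}>0$. Let $x\in Z$. By
(3.3), along the segment from $x$ to $x+z_i$ each $\theta_l$ with $l\leq i^*$ changes by at most
$l^{-2}$. So on this segment $\chi=1$ and, for such $l$, $\psi_l(\theta_l)=1$ and
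$\varphi_l(\theta_l)$ is affine. Thus $g_{ij}$ is affine on the segment, and $R_{ij}(x)=0$.

Moreover $v_j(x)=0$, $a_{lj}(x)=0$ for $l<j$, and $a_{ll}(x)=s_l-s_{l+k}$. Hence $c_i(x)=1$ for all
$i$. By (3.9), every jump at $(x,f(x))$ is tangent. By (3.8), $B(x)=0$, so
$$
\la b(x,f(x)),\nu\ra=-\la w_J,Df(x)\ra=-c_J(x)=-1.
$$
This proves (ii) on the graph over $Z$.\hfill$\Box$

{\bf Corollary 3.2.} We have $\a_1=0$, and $0<\beta_k\leq\a_k\leq1-1/k$ for $k\geq2$. In particular
$1/(7+2\sqrt{10})\leq\a_2\leq1/2$. As $k\to\infty$,
$$
(1-o(1))\frac{\log k}{k}\leq1-\a_k\leq(2+o(1))\frac{\log k}{k}.
$$

{\bf Proof: }The first sentence follows from Theorems 2.4 and 3.1. For $k=2$ the maximum defining
$\beta_k$ is attained at $q=2+\sqrt{10}/2$. If $0<c<1$ is fixed, then $\a=1-c(\log k)/k$ satisfies
$\a^k=k^{-c+o(1)}>3(1-\a)$ for large $k$. So Theorem 2.4(b) gives the left inequality. For the right
one, take $q^{k-1}=k$. Then
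$$
1-\beta_k\leq\frac{2k(q-1)+1}{2kq-k-1}=(2+o(1))\frac{\log k}k.\eqno\Box
$$

{\bf Remark 3.3.} In Theorem 3.1(ii) the integrand in (1.3) vanishes identically, so no other
interpretation of the integral can restore the criterion. The example also meets the hypotheses of
[1, Theorem 2.2]. For $\s=0$, that statement asserts that viability implies $\Delta(x,u)\leq0$
whenever $\la u,y-x\ra\leq o(|y-x|)$ for $y\in K$. This fails for $u=-\nu$ in part (f). The statement
must therefore be read with proximal normals, which is the case its proof treats. Our example does
not contradict that version.

\end{document}
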